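\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Pl}{P_{\mathrm{loss}}}

\title{\bf Sharp distribution-free bounds on the loss probability for a critically loaded M/G/1/N queue with vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the M/G/1/N queue with exhaustive service, multiple vacations of finite mean, and traffic intensity one. Liu and Zhao found the decay of its loss probability when the service time has finite variance or a power-law density. Each of their results says that $N\Pl(N)/m(N)$ converges to a number in $[\pi/4,1]$, where $m$ is a truncated second moment of the scaled service time. We prove that for an arbitrary service distribution all limit points of this ratio lie in $[2/e,1]$, and we construct service densities for which they fill this interval. The upper limit is always at least $\pi/4$, with equality exactly when the service tail is regularly varying with index $-3/2$. For the odds of a loss, the lower bound with constant $2/e$ holds at every capacity $N$. It comes from a new inequality for renewal functions: when the step density is nonincreasing, the factor $2$ in Erickson's inequality can be replaced by $e/2$, and only uniform distributions give equality. Corresponding bounds are given for the standard M/G/1/N and GI/M/1/N queues.
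\end{abstract}

\section{Introduction}

The loss probability $\Pl(N)$ of a queue with capacity $N$ is the long-run fraction of arrivals that are turned away. Asymptotic formulas for it usually require the tail of the service time to have a prescribed shape. This paper asks how wrong such a formula can be when the requirement is dropped, and answers the question for a vacation queue at critical load.

The model is the M/G/1/N-(V,E)-queue. Customers arrive in a Poisson stream of rate $\lambda$, their service times are independent copies of $S$, and at most $N$ of them can be present. The server works until the system is empty. It then takes vacations, which are independent copies of $V$, until it returns to find a customer. Arrivals, services and vacations are independent. We assume throughout that
\[
0<\rho:=\lambda E[S]\le 1,\qquad 0<E[V]<\infty .
\]
Put $Y=\lambda S$ and
\begin{equation}\label{m}
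m(x)=(1-\rho)x+\tfrac12E\big[Y^2-((Y-x)^+)^2\big],\qquad
\Lambda(N)=\frac{N\Pl(N)}{m(N)} .
\end{equation}
Our main concern is the case $\rho=1$.

For queues without vacations, the critical case with finite variance goes back to Tak\'acs \cite{Tak} and Baiocchi \cite{Bai}; see \cite{CKW,Ab02} for the GI/M/1/N queue and the survey \cite{Ab10} for remainder estimates. Liu and Zhao \cite[Theorem 3.3]{LZ} allowed vacations and infinite variance. In the notation (\ref{m}), they proved for $\rho=1$ that
\begin{equation}\label{LZ}
\lim_{N\to\infty}\Lambda(N)=
\begin{cases}
1,& \mbox{if } E[S^2]<\infty,\\
\Gamma(\theta-1)\Gamma(4-\theta),& \mbox{if $S$ has density }\sim cx^{-\theta},\ 2<\theta\le3 .
\end{cases}
\end{equation}
These limits range over $[\pi/4,1]$, and the smallest occurs at $\theta=5/2$. Heavy-tailed formulas for more general arrival processes, such as those of \cite{MKK}, concern $\rho<1$.

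The closest result that needs no regularity is Erickson's inequality \cite[Lemma 1]{Er73}. It states that a renewal function $U$ and the truncated mean $m$ of its step distribution satisfy
\begin{equation}\label{Er}
1\le U(x)m(x)/x\le2 .
\end{equation}
Both constants are optimal among all step distributions. Through the connection in Section 2, (\ref{Er}) confines the limit points of $\Lambda$ to $[1/2,1]$. The best universal lower constant therefore lies between $1/2$ and $\pi/4=0.785\ldots$. We show that it is $2/e=0.735\ldots$.

The results are as follows. (1) Theorem \ref{T1} replaces $2$ by $e/2$ in (\ref{Er}) for step distributions with a nonincreasing density, and identifies the case of equality. This is the class that arises from queues, and we know of no earlier determination of its constant. (2) Theorem \ref{T2} gives bounds at every capacity. For $\rho=1$ its lower bound reads
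\[
\frac{\Pl(N)}{1-\Pl(N)}\ \ge\ \frac2e\,\frac{m(N)}N,\qquad N\ge1 .
\]
(3) Theorem \ref{T3} constructs, for $\rho=1$ and each logarithmic tail exponent in $(1,2)$, a service density for which the limit points of $\Lambda$ fill $[2/e,1]$. Thus neither the convergence in (\ref{LZ}) nor the bound $\pi/4$ extends to general service times. (4) Theorem \ref{T4} shows that $\limsup\Lambda\ge\pi/4$ nevertheless holds whenever $\rho=1$. It also finds all distributions that give equality, and all for which $\Lambda\to1$. (5) Theorems \ref{T5} and \ref{T6} carry these results over to the standard M/G/1/N and GI/M/1/N queues.

Section 2 expresses the loss probability through a renewal function. Section 3 proves the main results, Section 4 treats the standard queues, and Section 5 concludes. The Appendix states the classical limit theorems that we use.

\section{Connection with a renewal function}

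Let $\mathcal C$ be the class of functions $F(x)=\int_0^xf(t)dt$, $x\ge0$, where $f\ge0$ is nonincreasing and $F(\infty)\le1$. Defective distributions are allowed. For $F\in\mathcal C$ define $\overline F=1-F$ and
\[
U(x)=\sum_{n=0}^\infty F^{*n}(x),\qquad m(x)=\int_0^x\overline F(t)dt,\qquad R(x)=\frac{U(x)m(x)}x .
\]
The renewal function $U$ is continuous and nondecreasing on $[0,\infty)$, with $U(0)=1$. It satisfies
\begin{equation}\label{ren}
U(x)=1+\int_0^xU(x-t)f(t)dt ,
\end{equation}
or equivalently $\int_{[0,x]}\overline F(x-y)dU(y)=1$. Integrating the latter identity gives
\begin{equation}\label{ren2}
\int_0^xU(x-t)\overline F(t)dt=x .
\end{equation}

The first lemma is known from the theory of scale functions (see \cite[Chapter VII]{Ber}). We include a direct proof.

\begin{lemma}\label{L1}
If $F\in\mathcal C$, then $\log U$ is concave on $[0,\infty)$ and $U(x)/x$ is nonincreasing. Moreover, for $x,t>0$,
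\begin{equation}\label{lip}
\min(1,t)\le\frac{U(tx)}{U(x)}\le\max(1,t),\qquad
\min(1,t)\le\frac{m(tx)}{m(x)}\le\max(1,t).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is bounded. After a change of scale, $f(x)=P(Z>x)$ almost everywhere for some random variable $Z\ge0$. Set $U=0$ on $(-\infty,0)$ and $h(x)=1-E[U(x-Z)]/U(x)\in[0,1]$. Then (\ref{ren}) becomes $U(x)=1+\int_0^xh(y)U(y)dy$. Hence $U(x)=\exp\int_0^xh$, and $h$ is a fixed point of the map
\[
\mathcal Tg(x)=1-E\Big[\mathbf 1_{\{Z\le x\}}\exp\Big(-\int_{x-Z}^xg(y)dy\Big)\Big].
\]
On functions with values in $[0,1]$, this map preserves the property of being nonincreasing, and $|\mathcal Tg_1-\mathcal Tg_2|(x)\le\int_0^x|g_1-g_2|$. Therefore $|\mathcal T^n0-h|(x)\le x^n/n!$, so $h$ is nonincreasing and $\log U$ is concave. For unbounded $f$, apply this to $\min(f,n)$ and use monotone convergence.

In either case let $h$ be the right derivative of $\log U$. Since $dU(y)\ge h(x)U(y)dy$ on $[0,x]$, (\ref{ren2}) gives
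\[
1=\int_{[0,x]}\overline F(x-y)dU(y)\ge xh(x).
\]
So $U(x)/x$ is nonincreasing. The same is true of $m(x)/x$, because $m$ is concave. Both $U$ and $m$ are nondecreasing, and (\ref{lip}) follows.
\end{proof}

For the queue we always take
\[
F(x)=\int_0^xP(Y>t)dt .
\]
Then $F\in\mathcal C$ and $\overline F(x)=1-\rho+E[(Y-x)^+]$, so the two definitions of $m$ agree. By (\ref{ren}),
\begin{equation}\label{lap}
\int_0^\infty e^{-sx}U(x)dx=\frac1{\psi(s)},\qquad \psi(s)=s-1+E[e^{-sY}],\quad s>0 .
\end{equation}
It is convenient to work with
\[
Q(N)=\frac1{1-\Pl(N)}-\rho ,
\]
which for $\rho=1$ is the odds $\Pl(N)/(1-\Pl(N))$.

Let $V_e$ have density $P(V>x)/E[V]$, and given $V_e$ let $J$ be Poisson with mean $\lambda V_e$. Independently of these, let $G_n$ be the sum of $n$ independent exponential variables of mean one, with $G_0=0$. Put
\[
H_n=E[U(G_{n-1})]\quad(n\ge1),\qquad H_n=0\quad(n\le0).
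\]

\begin{lemma}\label{L2}
For $N\ge1$ we have $1/Q(N)=E[H_{N-J}]$ and
\begin{equation}\label{err}
\Big|\frac1{Q(N)U(N)}-1\Big|\le\frac1{\sqrt N}+E\Big[\min\Big(1,\frac{1+\lambda V_e}N\Big)\Big].
\end{equation}
If $\rho=1$, then $\Pl(N)\sim1/U(N)$ and $\Lambda(N)R(N)\to1$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Write $A(z)=E[e^{-(1-z)Y}]$ and $\nu_0=E[e^{-\lambda V}]$. Let $(\pi_j)$ be the invariant measure of the chain embedded at departures in the infinite-buffer queue. The loss formula of Frey and Takahashi \cite{FT} and the identities in \cite[Section 2]{LZ} state that
\[
Q(N)=\frac{\lambda E[V]}{1-\nu_0}\,\frac{\pi_0}{\pi_0+\dots+\pi_{N-1}},\qquad
\sum_{j\ge0}\pi_jz^j=\pi_0\,\frac{1-E[e^{-\lambda(1-z)V}]}{1-\nu_0}\,\frac{A(z)}{A(z)-z}.
\]
Since $A(z)-z=\psi(1-z)$, we obtain
\[
\sum_{N\ge1}\frac{z^{N-1}}{Q(N)}
=\frac{1-E[e^{-\lambda(1-z)V}]}{\lambda E[V](1-z)}\Big(1+\frac z{\psi(1-z)}\Big).
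\]
The first factor is $E[z^J]$. Putting $s=1-z$ in (\ref{lap}) and expanding $e^{zx}$ shows that the second is $\sum_{n\ge1}H_nz^{n-1}$. This proves the identity.

Let $L=(N-1-J)^+$. Then $1/Q(N)=E[U(G_L)\mathbf 1_{\{J<N\}}]$, and (\ref{lip}) gives
\[
\Big|\frac{U(G_L)\mathbf 1_{\{J<N\}}}{U(N)}-1\Big|\le\Big|\frac{G_L}N-1\Big| ,
\]
an inequality that is trivial when $L=0$. Also $E|G_L-N|\le\sqrt N+E[\min(N,1+J)]$. Jensen's inequality, applied conditionally on $V_e$, now yields (\ref{err}). The right side of (\ref{err}) tends to zero. If $\rho=1$, then $U(N)\to\infty$, so $\Pl(N)\sim Q(N)\sim1/U(N)$.
\end{proof}

\section{Sharp bounds for the M/G/1/N-(V,E)-queue}

We first prove the renewal inequality and transfer it to the queue. We then show that its constants are attained, and finally examine the role of $\pi/4$.

\subsection{The renewal inequality}

\begin{theorem}\label{T1}
For every $F\in\mathcal C$ and $x>0$,
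\[
\frac x{m(x)}\le U(x)\le\frac e2\,\frac x{m(x)} .
\]
Equality holds on the right if and only if $F$ is the uniform distribution on $[0,x]$.
\end{theorem}

The idea is to write $\overline F$ as a mixture of a constant and of triangular functions. Equations (\ref{ren}) and (\ref{ren2}) then give two expressions for $1-1/R$, and each component of the mixture contributes one point of the plane. At a maximum of $R$, all these points lie on or below one straight line.

\begin{proof}
The left inequality follows from (\ref{ren2}), as in \cite{Er73}. If $F$ is uniform on $[0,x]$, then $U(y)=e^{y/x}$ for $y\le x$ and $m(x)=x/2$, so $R(x)=e/2$. The function $R$ is continuous and $R(0+)=1$. It therefore suffices to prove the following claim:
\begin{quote}
if $R(x_0)=\max_{0<x\le x_0}R(x)\ge e/2$, then $F$ is uniform on $[0,x_0]$.
\end{quote}
By a change of scale, take $x_0=1$. Put
\[
d=1-\frac2e,\qquad D=1-\frac1{R(1)}\ge d .
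\]

\medskip\noindent\emph{Step 1: two expressions for $D$.}
For $0\le s\le1$ define
\[
w(s)=\frac{U(1-s)}{U(1)},\qquad k(s)=\frac{\overline F(s)}{m(1)},\qquad p=k(1),\qquad a=1-p .
\]
Dividing (\ref{ren}) and (\ref{ren2}) at $x=1$ by $U(1)m(1)$ gives
\begin{equation}\label{two}
1-D=p+\int_0^1(1-w(s))(-k'(s))ds,\qquad 1-D=\int_0^1w(s)k(s)ds .
\end{equation}
The first identity shows that $p<1$, so $0<a\le1$. The function $k-p$ is convex and nonincreasing, vanishes at $1$, and has integral $a$. Hence there is a probability measure $\omega$ on $(0,1]$ such that
\[
k(s)=p+a\int\frac{2(y-s)^+}{y^2}\,\omega(dy).
\]
For $0<y\le1$ set
\[
u(y)=1-\frac2{y^2}\int_0^y(1-w(s))ds,\qquad
v(y)=\frac2{y^2}\int_0^y(y-s)(1-w(s))ds ,
\]
and let
\[
B=\int_0^1w(s)ds,\qquad K=1-B,\qquad\varepsilon=u(1)=2B-1 .
\]
Then (\ref{two}) becomes
\begin{equation}\label{D}
D=a\int u\,d\omega,\qquad D=pK+a\int v\,d\omega .
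\end{equation}

\medskip\noindent\emph{Step 2: constraints on $u$ and $v$.}
The left derivative of $\log R$ at $1$ is nonnegative, so the left derivative of $\log U$ at $1$ is at least $1-p=a$. By log-concavity, $-w'\ge aw$ almost everywhere. In particular $w$ is strictly decreasing, so $u<1$ and $K>0$. Integrating $-w'\ge aw$ twice gives
\begin{equation}\label{c1}
1-u(y)\ge a(1-v(y)).
\end{equation}

By Lemma \ref{L1}, $w(s)/(1-s)$ is nondecreasing on $[0,1)$, and it equals $1$ at $0$. Hence
\[
\frac{yu(y)}{2-y}=\frac{\int_0^yw(s)ds}{\int_0^y(1-s)ds}-1
\]
is nonnegative and nondecreasing in $y$. Its value at $y=1$ is $\varepsilon$, which is positive because $w(1)>0$. Thus $0<K<1/2<B<1$, $0<\varepsilon<B$, and
\begin{equation}\label{c2}
u(y)\ge0,\qquad y\le\frac{2\varepsilon}{u(y)+\varepsilon}.
\end{equation}

Next we compare $w$ with exponential functions. For $\tau>0$ let
\[
\kappa(\tau)=\int_0^1(1-e^{-\tau s})ds,\qquad
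g(\tau)=\frac1{\kappa(\tau)}\int_0^1(1-s)(1-e^{-\tau s})ds=\frac1{2\kappa(\tau)}-\frac1\tau .
\]
The function $\kappa$ increases from $0$ to $1$. The function $g$ is positive and nondecreasing. Indeed, $g(\tau)$ is the mean of $1-s$ under the density proportional to $1-e^{-\tau s}$, and $(1-e^{-\tau's})/(1-e^{-\tau s})$ decreases in $s$ when $\tau'>\tau$. Define $\tau_y$ by
\[
\kappa(\tau_y)=\int_0^1(1-w(ys))ds=\tfrac12\,y(1-u(y)),
\]
and put $t=\tau_1$ and $\gamma=g(t)$. Since $w$ decreases, $\tau_y\le t$. Since $e^{8/5}<5$, we have $\kappa(8/5)>1/2>K=\kappa(t)$. Consequently
\begin{equation}\label{gam}
0<\gamma=\frac1{2K}-\frac1t\le g(8/5)<1-\frac58=\frac38 .
\end{equation}

The function $\log w(ys)+\tau_ys$ is concave in $s$ and vanishes at $0$. So there is $s_0\in[0,1]$ such that $w(ys)-e^{-\tau_ys}$ is nonnegative for $s<s_0$ and nonpositive for $s>s_0$. This difference has integral zero over $[0,1]$, whence
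\[
\int_0^1(1-s)\big(w(ys)-e^{-\tau_ys}\big)ds=\int_0^1(s_0-s)\big(w(ys)-e^{-\tau_ys}\big)ds\ge0 .
\]
It follows that $v(y)\le2g(\tau_y)\kappa(\tau_y)\le2\gamma\kappa(\tau_y)$. As $\kappa(\tau_y)\le K$, we get
\begin{equation}\label{c3}
v(y)\le\gamma y(1-u(y))\le2\gamma K .
\end{equation}
In particular $v<K$, and (\ref{D}) gives $d\le D<K<B$.

Finally, (\ref{c1}) says that $u\le p+av$. Integrating this and using (\ref{D}) gives $D\le ap+a(D-pK)$, that is, $pD\le paB$. Hence $D\le aB$ if $p>0$. The same holds if $p=0$, because then $a=1$. Thus $a\ge d/B$, and (\ref{c1}) yields
\begin{equation}\label{c4}
1-u(y)\ge\frac dB\,(1-v(y)).
\end{equation}

\medskip\noindent\emph{Step 3: the line.}
Put $\sigma=K/d-1>0$ and, for $z\ge0$,
\[
\ell(z)=K-\sigma z,\qquad\varphi(z)=2\gamma\varepsilon\,\frac{1-z}{z+\varepsilon}.
\]
The function $\varphi$ is convex and decreasing, and $\varphi(\varepsilon)=\gamma(1-\varepsilon)=2\gamma K$. By (\ref{c2}) and (\ref{c3}),
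\begin{equation}\label{c5}
v(y)\le\min\{\varphi(\varepsilon),\varphi(u(y))\}.
\end{equation}
We compare $\varphi$ with $\ell$ at the two points $\varepsilon$ and $B$.

At the first point, $\ell(\varepsilon)=B-K\varepsilon/d$ and $\varphi(\varepsilon)=1-2K/t$. The equation $\kappa(t)=K$ gives $t\varepsilon=2-t-2e^{-t}$. Therefore
\begin{equation}\label{e1}
\ell(\varepsilon)-\varphi(\varepsilon)=\frac K{td}\big[d(2-t)-t\varepsilon\big]
=\frac{2K}{etd}\big[e^{1-t}-(2-t)\big]\ge0,
\end{equation}
with equality only for $t=1$.

At the second point we use (\ref{gam}) and the inequality $d>5/19$, which is equivalent to $e>19/7$. They give
\[
\ell(B)=1-\frac{KB}d=1-\frac{1-\varepsilon^2}{4d}>\frac{1+19\varepsilon^2}{20},\qquad
\varphi(B)<\frac34\,\frac{\varepsilon(1-\varepsilon)}{1+3\varepsilon}.
\]
Moreover,
\begin{align*}
(1+19\varepsilon^2)(1+3\varepsilon)-15\varepsilon(1-\varepsilon)
&=1-12\varepsilon+34\varepsilon^2+57\varepsilon^3\\
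&=(1-6\varepsilon)^2+\varepsilon^2(57\varepsilon-2).
\end{align*}
The first form on the right is positive for $0<\varepsilon\le1/12$, and the second for $\varepsilon>1/12$. Hence
\begin{equation}\label{e2}
\varphi(B)<\ell(B).
\end{equation}

We claim that $u(y)\le B$ for all $y$. If $u(y)>B$, then (\ref{c5}) and (\ref{e2}) give $v(y)<1-KB/d$. By (\ref{c4}), $1-u(y)>K$, that is, $u(y)<B$, a contradiction.

If $\varepsilon<u(y)\le B$, then convexity together with (\ref{e1}) and (\ref{e2}) gives $v(y)\le\varphi(u(y))<\ell(u(y))$. If $u(y)\le\varepsilon$, then $v(y)\le\varphi(\varepsilon)\le\ell(\varepsilon)\le\ell(u(y))$. We have proved that
\begin{equation}\label{line}
v(y)+\sigma u(y)\le K,\qquad 0<y\le1 .
\end{equation}
Equality requires $u(y)=\varepsilon$, $t=1$ and $v(y)=\gamma(1-\varepsilon)$. By (\ref{c3}), it then also requires $y=1$.

\medskip\noindent\emph{Step 4: conclusion.}
By (\ref{D}) and (\ref{line}),
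\[
(1+\sigma)D=pK+a\int(v+\sigma u)\,d\omega\le K=(1+\sigma)d .
\]
Since $D\ge d$, we have $D=d$, and equality holds in (\ref{line}) for $\omega$-almost every $y$. Thus $\omega$ is the unit mass at $1$, and $t=1$. The latter gives $\varepsilon=1-2/e=d$. By (\ref{D}), $D=a\varepsilon$, so $a=1$ and $k(s)=2(1-s)$. As $\overline F(0)=1$, this means that $F(s)=s$ on $[0,1]$.
\end{proof}

\begin{remark}
The theorem also gives the optimal constants for scale functions. Consider a spectrally negative L\'evy process with non-monotone paths, mean $b\ge0$ and Laplace exponent
\[
\Psi(s)=bs+cs^2+\int_{(0,\infty)}(e^{-sy}-1+sy)\,\eta(dy).
\]
Let $W$ be the continuous function on $(0,\infty)$ with Laplace transform $1/\Psi$. Then
\[
1\le\frac{W(x)}x\Big(bx+c+\frac12\int\big[y^2-((y-x)^+)^2\big]\eta(dy)\Big)\le\frac e2,\qquad x>0.
\]
Indeed, suppose that $c=0$ and $\eta$ is finite, and put $C=b+\int y\,\eta(dy)$. Then $CW$ is the renewal function of $F(x)=C^{-1}\int\min(x,y)\eta(dy)$, and this is Theorem \ref{T1}. In general, replace $c$ by $0$ and $\eta$ by $\eta|_{(1/n,\infty)}+2cn^2\delta_{1/n}$, and let $n\to\infty$ using Theorem \ref{A1}.
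\end{remark}

\subsection{Bounds at every capacity}

\begin{theorem}\label{T2}
Let $\rho\le1$. Then
\begin{equation}\label{main}
\frac2e\,\frac{m(N)}N\ \le\ \frac1{1-\Pl(N)}-\rho\ \le\ \frac{m(N)}{E[(N-1-\lambda V_e)^+]},
\end{equation}
where the left inequality holds for $N\ge1$ and the right one for $N\ge2$. In particular, if $\rho=1$, then
\begin{equation}\label{lims}
\frac2e\le\liminf_{N\to\infty}\Lambda(N)\le\limsup_{N\to\infty}\Lambda(N)\le1 .
\end{equation}
\end{theorem}

\begin{proof}
The sequence $H_n$ is nondecreasing, so $1/Q(N)\le H_N$ by Lemma \ref{L2}. For the left inequality it is enough to show that $H_N\le(e/2)N/m(N)$. This is clear for $N=1$, since $H_1=1$ and $m(1)\le1$.

Let $N\ge2$, $M(t)=m(Nt)/m(N)$ and $a=1-M'(1)\in[0,1]$. We claim that
\begin{equation}\label{quad}
\frac t{M(t)}\le1+at(t-1),\qquad t>0 .
\end{equation}
If $at>1$, then $t>1$ and $t/M(t)\le t\le1+at(t-1)$. Suppose that $at\le1$. The function $M(t)/t=\int_0^1M'(ts)ds$ is convex, because $\overline F$ is convex. It lies above its tangent at $1$, so $M(t)/t\ge1-a(t-1)>0$. Now (\ref{quad}) follows from
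\[
[1-a(t-1)][1+at(t-1)]=1+a(t-1)^2(1-at)\ge1 .
\]
The variable $T=G_{N-1}/N$ satisfies $E[T^2]=E[T]=(N-1)/N$. Theorem \ref{T1} and (\ref{quad}) therefore give
\[
H_N\le\frac e2\,\frac N{m(N)}\,E\Big[\frac T{M(T)}\Big]\le\frac e2\,\frac N{m(N)} .
\]

For the right inequality, note that $1/m$ is convex. For $2\le n\le N$,
\[
H_n\ge E\Big[\frac{G_{n-1}}{m(G_{n-1})}\Big]=(n-1)E\Big[\frac1{m(G_n)}\Big]\ge\frac{n-1}{m(n)}\ge\frac{n-1}{m(N)} .
\]
Hence $m(N)/Q(N)\ge E[(N-1-J)^+]\ge E[(N-1-\lambda V_e)^+]$, by Jensen's inequality. Finally, (\ref{lims}) follows from Theorem \ref{T1} and $\Lambda(N)R(N)\to1$.
\end{proof}

\begin{remark}
For fixed $\rho<1$ the middle term of (\ref{main}) tends to $1-\rho$, so these bounds do not determine the decay rate of $\Pl(N)$. For $\rho=1$ they determine it up to the asymptotic factor $e/2=1.359\ldots$.
\end{remark}

\subsection{A service distribution attaining both constants}

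The distribution $F$ is uniform when $Y$ takes only the value $0$ and one positive value. The next construction reproduces this situation approximately on infinitely many scales.

\begin{theorem}\label{T3}
For every $\lambda>0$ and $\alpha\in(1,2)$ there is a service time $S$ that has a density and satisfies
\[
\rho=1,\qquad\lim_{x\to\infty}\frac{\log P(S>x)}{\log x}=-\alpha ,
\]
with the following property. For every $V$ with $0<E[V]<\infty$ and every $t\in(0,1]$, as $j\to\infty$,
\begin{equation}\label{ex}
\Pl(\lfloor t\,j!\rfloor)\sim e^{-t}(j!)^{1-\alpha},\qquad
\Lambda(\lfloor t\,j!\rfloor)\to\frac{2e^{-t}}{2-t}.
\end{equation}
The set of limit points of $\Lambda(N)$ is exactly $[2/e,1]$.
\end{theorem}

\begin{proof}
Put $x_j=j!$ and $p_j=x_j^{-\alpha}$. Choose $j_0\ge2$ with $\sum_{j\ge j_0}p_j(x_j+1)<1$. For each $j\ge j_0$, let $Y$ be uniform on $[x_j,x_j+1]$ with probability $p_j$. With the remaining probability let it be uniform on $[0,b]$, where $b>0$ is chosen so that $E[Y]=1$. Set $S=Y/\lambda$. For large $j$ and $x_j\le x<x_{j+1}$ we have $p_{j+1}\le P(Y>x)\le2p_j$. Since $\log x_{j+1}\sim\log x_j$, the tail has the stated exponent.

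Let $\chi$ be continuous, with $0\le\chi(z)\le C\min(z,z^2)$ for $z\ge0$. Then
\begin{equation}\label{one}
p_j^{-1}E[\chi(Y/x_j)]\to\chi(1).
\end{equation}
Indeed, the $j$th component of $Y$ contributes $p_j(\chi(1)+o(1))$ to the expectation. The components below it contribute $O(x_j^{-2}x_{j-1}^{2-\alpha})=O(p_jj^{\alpha-2})$. Those above it contribute $O(x_j^{-1}x_{j+1}^{1-\alpha})=O(p_jj^{1-\alpha})$.

Taking $\chi(z)=e^{-sz}-1+sz$ in (\ref{one}) gives $\psi(s/x_j)/p_j\to e^{-s}-1+s$. By (\ref{lap}), the function $t\mapsto p_jx_jU(x_jt)$ has Laplace--Stieltjes transform
\[
\frac{sp_j}{\psi(s/x_j)}\ \longrightarrow\ \Big(1-\frac{1-e^{-s}}s\Big)^{-1}.
\]
The limit is the transform of the renewal function of the uniform distribution on $[0,1]$. Theorem \ref{A1} therefore gives
\[
p_jx_jU(x_jt)\to e^t,\qquad0<t\le1 .
\]
Taking $\chi(z)=\frac12[z^2-((z-t)^+)^2]$ in (\ref{one}) gives
\[
\frac{m(x_jt)}{p_jx_j^2}\to t-\frac{t^2}2,\qquad0<t\le1 .
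\]
By (\ref{lip}), rounding $x_jt$ down changes neither limit, and (\ref{ex}) follows from Lemma \ref{L2}. The function $2e^{-t}/(2-t)$ decreases from $1$ to $2/e$ on $[0,1]$. The set of limit points is closed, so (\ref{lims}) completes the proof.
\end{proof}

\begin{remark}
The constant $2/e$ in (\ref{main}) cannot be raised even for bounded service times. Let $Y=N$ with probability $1/N$ and $Y=0$ otherwise. Then $R(N)=e/2$. The error bound (\ref{err}) does not depend on $S$, so $NQ(N)/m(N)\to2/e$ along this sequence of queues, for any fixed $V$.
\end{remark}

\subsection{The constants $\pi/4$ and $1$}

The ratio $\Lambda(N)$ can come arbitrarily close to $2/e$, but it cannot stay below any constant smaller than $\pi/4$.

\begin{theorem}\label{T4}
Let $\rho=1$.
\begin{description}
\item[(i)] We have $\limsup_{N\to\infty}\Lambda(N)\ge\pi/4$. Equality holds if and only if $P(S>x)$ is regularly varying with index $-3/2$, and in that case $\Lambda(N)\to\pi/4$.
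\item[(ii)] We have $\Lambda(N)\to1$ if and only if $m$ is regularly varying with index $0$ or $1$.
\end{description}
\end{theorem}

\begin{proof}
By Lemma \ref{L2} and (\ref{lip}), $\Lambda(\lfloor x\rfloor)R(x)\to1$ as $x\to\infty$. Let $\xi$ be exponential with mean one. Taking Laplace transforms in (\ref{ren2}) gives
\begin{equation}\label{prod}
E[m(x\xi)]\,E[U(x\xi)]=x,\qquad x>0 .
\end{equation}
If $m$ is regularly varying with index $\beta\in[0,1]$, then (\ref{prod}) and Theorem \ref{A2}(i), applied to $m$ and then to $U$, give
\begin{equation}\label{rv}
\Lambda(N)\to\Gamma(1+\beta)\Gamma(2-\beta).
\end{equation}
The corresponding statement for $R$ is classical \cite{Er70}. By Theorem \ref{A2}(ii), $m$ is regularly varying with index $1/2$ if and only if $P(S>x)$ is regularly varying with index $-3/2$. This proves both ``if'' assertions.

For the rest, take any sequence $x_n\to\infty$. By (\ref{lip}), Theorem \ref{T1} and the Arzel\`a--Ascoli theorem, there is a subsequence along which
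\[
R(x_n)\to r,\qquad\frac{m(x_nt)}{m(x_n)}\to\widetilde m(t),\qquad\frac{U(x_nt)}{U(x_n)}\to\widetilde U(t),\qquad t>0 .
\]
Here $r\in[1,e/2]$. The limit functions are positive, continuous and nondecreasing, and both equal $1$ at $t=1$. Dominated convergence in (\ref{prod}) and the definition of $R$ give
\begin{equation}\label{sub}
r\,E[\widetilde m(\xi)]\,E[\widetilde U(\xi)]=1,\qquad
r\,\widetilde m(t)\widetilde U(t)=t\lim_nR(x_nt).
\end{equation}

(i) Suppose that $\limsup\Lambda\le\pi/4$, that is, $\liminf R\ge4/\pi$. By (\ref{sub}) and the Cauchy--Schwarz inequality,
\[
1\ge\Big(E\sqrt{r\,\widetilde m(\xi)\widetilde U(\xi)}\Big)^2\ge\frac4\pi\big(E\sqrt\xi\big)^2=1 .
\]
Equality in the first step makes $\widetilde m$ and $\widetilde U$ proportional, hence equal. Equality in the second gives $r\widetilde m(t)^2=4t/\pi$, so $\widetilde m(t)=\sqrt t$. The sequence $x_n$ was arbitrary, so $m$ is regularly varying with index $1/2$. Then $\Lambda(N)\to\pi/4$ by (\ref{rv}). This proves both the inequality and the ``only if'' assertion.

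(ii) Suppose that $\Lambda(N)\to1$. Then $r=1$ and $\widetilde m(t)\widetilde U(t)=t$. By (\ref{sub}), $\widetilde m(\xi)$ and $\widetilde U(\xi)$ have covariance zero. Both functions are continuous and nondecreasing, so
\[
(\widetilde m(t)-\widetilde m(s))(\widetilde U(t)-\widetilde U(s))=0\qquad\mbox{for all }s,t>0 .
\]
Taking $s$ small and $t$ large shows that one of them is constant. Thus $\widetilde m(t)\equiv1$ or $\widetilde m(t)\equiv t$. The continuous function $m(2x)/m(x)$ therefore has no limit points at infinity other than $1$ and $2$, so it converges to one of them. Hence the same alternative occurs along all subsequences, and $m$ is regularly varying with index $0$ or $1$.
\end{proof}

\begin{remark}
(a) The alternative in (ii) is analogous to Narkiewicz's theorem on additive complements \cite{Nar}. (b) Kevei \cite{Kev} recently solved the Dynkin--Lamperti problem: convergence of $U(x)\overline F(x)$ to a positive limit forces $\overline F$ to be regularly varying. His proof also passes to limits of rescaled functions. Part (i) concerns the different product $U(x)m(x)/x$, and its converse statement needs only a one-sided bound.
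\end{remark}

\section{Bounds for standard M/G/1/N and GI/M/1/N queues}

Let $\hat P_{\mathrm{loss}}(N)$ be the loss probability of the M/G/1/N queue without vacations, and let $\hat\pi_0(N)$ be the probability that a departure leaves it empty. The standard formulas (see \cite[Section 4]{LZ} and \cite{Ab10}) are
\[
\frac1{1-\hat P_{\mathrm{loss}}(N)}-\rho=\hat\pi_0(N),\qquad
\sum_{N\ge1}\frac{z^{N-1}}{\hat\pi_0(N)}=\frac{A(z)}{A(z)-z}.
\]
Thus $\hat\pi_0(N)=1/H_N$, and Lemma \ref{L2} holds with $J=V_e=0$. The proofs in Section 3 use the queue only through that lemma, so they give the following result.

\begin{theorem}\label{T5}
For the M/G/1/N queue with $\rho\le1$ and $N\ge2$,
\[
\frac2e\,\frac{m(N)}N\le\frac1{1-\hat P_{\mathrm{loss}}(N)}-\rho\le\frac{m(N)}{N-1}.
\]
For $\rho=1$, Theorems \ref{T3} and \ref{T4} hold with $\hat P_{\mathrm{loss}}$ in place of $\Pl$.
\end{theorem}

Now consider the GI/M/1/N queue with interarrival time $X$, service rate $\mu$ and loss probability $\tilde P_{\mathrm{loss}}(N)$. By duality (\cite{Bai}, \cite[Section 4]{LZ}), $\tilde P_{\mathrm{loss}}(N)=\hat\pi_0(N+1)$, where the right side refers to Poisson arrivals of rate $\mu$ and service time $X$. Theorem \ref{T5} therefore bounds the loss probability itself.

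\begin{theorem}\label{T6}
Suppose that the GI/M/1/N queue has traffic intensity $\tilde\rho=1/(\mu E[X])\ge1$. Define $m$ by (\ref{m}) with $Y=\mu X$ and $\rho=1/\tilde\rho$. Then for every $N\ge1$,
\[
\frac2e\,\frac{m(N+1)}{N+1}\le\tilde P_{\mathrm{loss}}(N)\le\frac{m(N+1)}N .
\]
For $\tilde\rho=1$, Theorems \ref{T3} and \ref{T4} hold with $\tilde P_{\mathrm{loss}}$, $X$ and $\mu$ in place of $\Pl$, $S$ and $\lambda$. In particular, the constants $2/e$ and $1$ are optimal.
\end{theorem}

\section{Conclusions}

At critical load, and with vacations of finite mean, the expression $m(N)/N$ behind the formulas of Liu and Zhao describes the loss probability for every service distribution, up to an asymptotic factor between $2/e$ and $1$. This interval cannot be shortened, since a single service density produces all of it. Their smallest constant $\pi/4$ is the optimal lower bound for the upper limit.

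One question remains open here. By Theorems \ref{T2} and \ref{T4}, if $\Lambda(N)$ converges then its limit lies in $[\pi/4,1]$, and at either endpoint $m$ must be regularly varying. We have not determined whether a limit strictly between $\pi/4$ and $1$ also forces regular variation.

\appendix
\section{Appendix}

A positive function $g$ is regularly varying with index $\beta$ if $g(tx)/g(x)\to t^\beta$ as $x\to\infty$, for each $t>0$. The first result below is the extended continuity theorem \cite[Section XIII.1]{Fel}. The second combines Karamata's theorems with the monotone density theorem \cite[Sections 1.5 and 1.7]{BGT}.

\begin{theorem}\label{A1}
Let $U_0,U_1,U_2,\dots$ be distribution functions of measures on $[0,\infty)$ whose Laplace transforms are finite for all $s>0$. If the transform of $U_n$ converges to that of $U_0$ for every $s>0$, then $U_n(t)\to U_0(t)$ at every continuity point $t>0$ of $U_0$.
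\end{theorem}

\begin{theorem}\label{A2}
(i) Let $g$ be positive and nondecreasing on $(0,\infty)$, and let $\beta\ge0$. Suppose that $g^\circ(x)=\int_0^\infty g(xt)e^{-t}dt$ is finite for all $x>0$. Then $g$ is regularly varying with index $\beta$ if and only if $g^\circ$ is, and in that case $g^\circ(x)\sim\Gamma(1+\beta)g(x)$.

(ii) Let $g\ge0$ be bounded and nonincreasing, and let $0<\beta<1$. Then $\int_0^xg$ is regularly varying with index $\beta$ if and only if $g$ is regularly varying with index $\beta-1$. If $g$ is integrable, then $\int_x^\infty g$ is regularly varying with index $-\beta$ if and only if $g$ is regularly varying with index $-\beta-1$.
\end{theorem}

\end{document}
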